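\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Wr}{\widetilde{W}_\rho}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Saddle Points as Nash Equilibria of Iterative Proximal Minimization:
A Short Proof without Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Index-1 saddle points of a potential govern the rare transitions between its
metastable states. Gu, Zhang, Zhang and Zhou (arXiv:2501.14840) showed that
they are exactly the Nash equilibria of a three-agent game, obtained by adding
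a large proximal penalty to the iterative minimization formulation. Their proof
makes the penalized cost convex on the whole space. We give a half-page proof
from one Taylor expansion and one comparison of function values: away from the
saddle point, the gain from a deviation is at most linear in its length, and
the penalty is at least linear. No bound on the Hessian of the potential and no
strong convexity of the penalty are needed. In particular, the theorem now
covers the coordinatewise quartic penalty used in practice, for which
convexification can fail at every value of the penalty factor.
\end{abstract}

\section{Introduction}

A system driven by weak noise typically leaves a potential well through a
saddle point of Morse index one. Locating such points is therefore a basic task
in chemistry and materials science. Many methods do so by climbing along the
lowest eigenvectors of the Hessian and descending in the other directions
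\cite{HJ,EZ,YZZ}. The iterative minimization formulation (IMF) of Gao, Leng and
Zhou \cite{GLZ} turns this idea into a sequence of local minimizations of an
auxiliary function $W$.

Iterative proximal minimization (IPM), due to Gu, Zhang, Zhang and Zhou
\cite{GZZZ}, adds a penalty $\rho\,d$ to $W$ and minimizes over the whole
space. This gives a game with fixed action spaces. The main result of that
paper \cite[Theorem 5]{GZZZ} identifies its Nash equilibria, for large $\rho$,
with the index-1 saddle points.

The proofs we know are the one in \cite{GZZZ} and the somewhat shorter one in
its precursor \cite[Theorem 6]{GZZ}. Both rest on a convexification theorem.
They compute the Hessian of $W+\rho\,d$ at every point and show by continuity
that it is positive definite on a ball. Outside the ball they estimate its
least eigenvalue, using a uniform bound on the Hessian of the potential and the
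strong convexity of $d$. They then identify the saddle points with the fixed
points of the iteration, and the fixed points with the equilibria.

Our proof uses none of these intermediate results. An equilibrium only requires
that every other action cost at least as much as the current one. For short
deviations this follows from Taylor's formula at a single point. For long ones
it follows because $W$ is Lipschitz, while a convex function with a unique
minimizer grows at least linearly. The two hypotheses that served the
convexification disappear, and an example shows that the earlier route is
closed under the hypotheses that remain.

The ingredients are not new. The local computation goes back to \cite{GLZ}. The
implication from equilibria to saddle points uses the first- and second-order
necessary conditions, as in \cite{GZZZ}; Du and Shi
\cite[Proposition 2.4]{DS} argue similarly for a cubic-regularized quadratic
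model. Making a local inequality global by enlarging a penalty is a standard
device in exact penalization \cite{Burke,Dol} and in the theory of proximal
subgradients \cite[Chapter 8]{RW}, and \cite{KA} studies fixed points of
proximal maps with higher-order penalties. Our contribution is to show that this
device can replace the whole convexification argument. No result of these works
is assumed below.

Section~\ref{sec:back} fixes the notation and defines the game.
Section~\ref{sec:ipm} states the hypotheses and proves the theorem; the
complete proof is in Section~\ref{sec:main}, and the two subsections after it
are supplements. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:con} concludes.

\section{Background}\label{sec:back}

\subsection{Saddle Points and Notation}

Let $V\in C^2(\R^n)$, and let $\|\cdot\|$ be the Euclidean norm. The Hessian
$H(x)=\nabla^2V(x)$ has eigenvalues $\lambda_1(x)\le\dots\le\lambda_n(x)$ and a
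corresponding orthonormal eigenbasis $\bv_1(x),\dots,\bv_n(x)$. With the
convention $\lambda_{n+1}=+\infty$, put
\[
\Omega_k=\{x:\lambda_k(x)<0<\lambda_{k+1}(x)\},\qquad
\cS_k=\{x\in\Omega_k:\nabla V(x)=0\}.
\]
Thus $\cS_k$ is the set of non-degenerate saddle points of index $k$.

\subsection{The Auxiliary Function}

Fix real numbers $\alpha,\beta$ with $\alpha+\beta>1$. For a unit vector $\bu$,
let $P=\bu\bu^\top$. The auxiliary function of the IMF is given by
\begin{equation}\label{W}
W(x+h;x,\bu)=(1-\alpha)V(x+h)+\alpha V(x+h-Ph)-\beta V(x+Ph).
\end{equation}
For a penalty function $d:\R^n\times\R^n\to\R$ and a factor $\rho>0$, set
\[
\Wr(y;x,\bu)=W(y;x,\bu)+\rho\,d(x,y).
\]
One step of IPM moves from $x$ to a point of $\Phi_\rho(x)$, the set of global
minimizers of $\Wr(\,\cdot\,;x,\bv_1(x))$.

\subsection{The Game}

The game $G_3$ of \cite{GZZZ} has three agents.
\begin{center}
\renewcommand{\arraystretch}{1.3}
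\begin{tabular}{c|c|c}
agent & chooses & pays\\ \hline
$-1$ & $y\in\R^n$ & $\Wr(y;x,\bu)$\\
$0$ & $x\in\R^n$ & $\frac12\|x-y\|^2$\\
$1$ & $\bu\in\mathbb{S}^{n-1}$ & $\bu^\top H(x)\bu$
\end{tabular}
\end{center}

\begin{dfn}\label{def}
A profile $(y,x,\bu)$ is a \emph{Nash equilibrium} if no agent can lower its
cost by changing only its own action. It is \emph{strict} if every such change
raises that agent's cost, where $\bu$ and $-\bu$ count as the same action.
\end{dfn}

The identification of $\pm\bu$ is implicit in \cite{GZZZ}, where $\bv_1(x)$ is
treated as the unique minimizer of $\bu^\top H(x)\bu$. It is also necessary:
all three costs are even in $\bu$, so without it no equilibrium could be strict.

\section{Iterative Proximal Minimization}\label{sec:ipm}

\subsection{Assumptions}

\begin{asm}[Penalty function]\label{A1}
For each $x$, the function $d(x,\cdot)$ is convex on $\R^n$ (hence continuous),
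$d(x,y)>0=d(x,x)$ for $y\ne x$, and $d(x,x+h)=o(\|h\|^2)$ as $h\to0$.
\end{asm}

\begin{asm}[Potential function]\label{A2}
$V$ is $C^2$ and Lipschitz, its critical points are non-degenerate, and $\cS_1$
is finite.
\end{asm}

\begin{rem}
Both follow from Assumptions 1 and 2 of \cite{GZZZ}. There $d(x,\cdot)$ is
$C^2$ and has zero Hessian at its minimizer $x$, which gives
$d(x,x+h)=o(\|h\|^2)$. Our other conditions are assumed there explicitly. That
paper also requires that $V\in C^3$, that $H$ be uniformly bounded, and that for
each $\varepsilon>0$ there be a constant $\bar\lambda_\varepsilon>0$ with
\begin{equation}\label{sc}
\nabla_y^2d(x,y)\succeq\bar\lambda_\varepsilon\mathbf{I}
\qquad\text{whenever }\|y-x\|\ge\varepsilon .
\end{equation}
We need none of these three conditions.
\end{rem}

\subsection{Saddle Points and Nash Equilibria}\label{sec:main}

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there is $\bar\rho>0$ such that the
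following statements hold.
\begin{enumerate}
\item[(1)] If $\rho>\bar\rho$ and $x\in\cS_1$, then $(x,x,\bv_1(x))$ is a
strict Nash equilibrium of $G_3$.
\item[(2)] If $\rho>0$ and $(y,x,\bu)$ is a Nash equilibrium of $G_3$, then
$y=x\in\cS_1$ and $\bu=\pm\bv_1(x)$.
\end{enumerate}
\end{thm}

\begin{proof}
Agents $0$ and $1$ act optimally exactly when $y=x$ and $\bu$ is an eigenvector
for $\lambda_1(x)$. If $x\in\cS_1$, this eigenvalue is simple, so both optimal
actions are unique. It remains to examine agent $-1$ at such a profile. Moving
from $x$ to $x+h$ changes its cost by
\[
w(h)+\rho\,d(x,x+h),\qquad\text{where }\ w(h)=W(x+h;x,\bu)-W(x;x,\bu).
\]
Take the eigenbasis of $H(x)$ with $\bv_1=\bu$, and let $h_i$ and $g_i$ be the
coordinates of $h$ and $\nabla V(x)$ in it. Taylor's formula reads
\[
V(x+h)-V(x)=t_1+\dots+t_n+o(\|h\|^2),\qquad t_i=g_ih_i+\tfrac12\lambda_ih_i^2 .
\]
Replacing $h$ by $h-Ph$ deletes $t_1$, and replacing it by $Ph$ keeps only
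$t_1$. Hence, by \eqref{W},
\begin{equation}\label{taylor}
w(h)=(1-\alpha-\beta)\,t_1+t_2+\dots+t_n+o(\|h\|^2),
\qquad 1-\alpha-\beta<0 .
\end{equation}

\emph{Statement (1).} If $x\in\cS_1$, the polynomial in \eqref{taylor} is a
positive definite quadratic form. So $w\ge0$ on some ball $\|h\|\le r$ with
$r>0$. Let $m=\min_{\|h\|=r}d(x,x+h)>0$. For $\|h\|\ge r$, convexity and
$d(x,x)=0$ give
\[
m\le d\Bigl(x,\,x+\frac{r}{\|h\|}h\Bigr)\le\frac{r}{\|h\|}\,d(x,x+h).
\]
Put $L=(|1-\alpha|+|\alpha|+|\beta|)\Lip(V)$. Since $Ph$ and $h-Ph$ are no
longer than $h$, we obtain
\begin{equation}\label{far}
w(h)\ge-L\|h\|\ge-\frac{Lr}{m}\,d(x,x+h)\qquad\text{for }\|h\|\ge r .
\end{equation}
Therefore $w(h)+\rho\,d(x,x+h)>0$ for every $h\ne0$ as soon as $\rho>Lr/m$.
Choose $\bar\rho$ larger than the finitely many numbers $Lr/m$, one for each
$x\in\cS_1$.

\emph{Statement (2).} At an equilibrium, $w(h)+\rho\,d(x,x+h)\ge0$ for all $h$.
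This function also has the expansion \eqref{taylor}, because the penalty is
$o(\|h\|^2)$. So the linear coefficients in \eqref{taylor} vanish and the
quadratic ones are nonnegative; that is, $\nabla V(x)=0$ and
$\lambda_1\le0\le\lambda_2$. Non-degeneracy makes both inequalities strict.
Thus $x\in\cS_1$ and $\bu=\pm\bv_1(x)$.
\end{proof}

\subsection{Fixed Points and Solvability of the Subproblem}

Theorem~\ref{main} required no information about $\Phi_\rho$. Its proof shows,
however, that $\Phi_\rho(x)=\{x\}$ for $x\in\cS_1$ and $\rho>\bar\rho$, and that
$x\in\Phi_\rho(x)$ forces $x\in\cS_1$ for every $\rho>0$. This is the
fixed-point characterization in \cite[Theorems 1 and 4]{GZZZ}, apart from a
clause about $\bar\rho$ discussed in Section~\ref{sec:thr}. The same two formulas
also give the unique solvability of the subproblem \cite[Theorem 3]{GZZZ}.

\begin{pro}\label{sub}
Let Assumptions \ref{A1} and \ref{A2} hold, let $K\subset\Omega_1$ be compact,
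and suppose that
\begin{equation}\label{unif}
m_K(r):=\inf\{d(x,y):x\in K,\ \|y-x\|=r\}>0\qquad\text{for all }r>0 .
\end{equation}
Then there is $\rho_K$ such that, for all $\rho>\rho_K$ and $x\in K$, the set
$\Phi_\rho(x)$ consists of one point, and this point lies in $\Omega_1$.
\end{pro}

Condition \eqref{unif} holds if $d$ is jointly continuous. It also holds under
the hypotheses of \cite{GZZZ}: integrating twice along a ray from $x$, using
convexity and \eqref{sc}, gives $m_K(r)\ge\bar\lambda_{r/2}\,r^2/8$.

\begin{proof}
On the open set $\Omega_1$ the eigenvalue $\lambda_1$ is simple, so
$\bv_1(x)\bv_1(x)^\top$ is continuous. Hence $\nabla_y^2W(y;x,\bv_1(x))$ is
continuous on $\Omega_1\times\R^n$, and by \eqref{taylor} it is positive
definite at $y=x$. Compactness gives one $r>0$ such that, for every $x\in K$,
the ball $\|y-x\|\le r$ lies in $\Omega_1$ and $W$ is strictly convex on it.
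Then $\Wr$ has exactly one minimizer on this ball. Inequality \eqref{far} did
not use $\nabla V(x)=0$, and it holds with $m=m_K(r)$. So for
$\rho>\rho_K:=Lr/m_K(r)$, every point outside the ball costs more than its
center.
\end{proof}

\subsection{Saddle Points of Higher Index}

In the game $G_{k+2}$ of \cite[Section 3.5]{GZZZ}, agent $1$ is replaced by
agents $i=1,\dots,k$. Agent $i$ chooses a unit vector $\bu_i$ and pays
\[
\bu_i^\top H_i\bu_i+c\,\#\{j<i:\bu_i^\top\bu_j\ne0\},\qquad
H_i=H(x)-\sum_{j<i}\lambda_j(x)\bu_j\bu_j^\top .
\]
For the cost of agent $-1$ we use \eqref{W} with
$P=\sum_{j\le k}\bu_j\bu_j^\top$.

\begin{thm}
Let $1\le k<n$, and let Assumptions \ref{A1} and \ref{A2} hold with $\cS_k$ in
place of $\cS_1$. There is $\bar\rho>0$ such that, for all $\rho>\bar\rho$ and
$c\ge0$, the profile $(x,x,\bv_1(x),\dots,\bv_k(x))$ is a Nash equilibrium of
$G_{k+2}$ if and only if $x\in\cS_k$.
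\end{thm}

\begin{proof}
At this profile $P$ is an orthogonal projection, and \eqref{taylor} becomes
\[
w(h)=(1-\alpha-\beta)(t_1+\dots+t_k)+t_{k+1}+\dots+t_n+o(\|h\|^2).
\]
For $x\in\cS_k$, the projection $P$ does not depend on the choice of
eigenbasis, so again only finitely many numbers $Lr/m$ occur. The two steps in
the proof of Theorem~\ref{main} now show that, for $\rho$ above these numbers,
agent $-1$ acts optimally if and only if $x\in\cS_k$. Agent $0$ pays nothing.
For $x\in\cS_k$ and $i\le k$, the eigenvalues of $H_i$ are $i-1$ zeros and
$\lambda_i,\dots,\lambda_n$, the least of which is $\lambda_i<0$. Hence $\bv_i$
minimizes both terms in the cost of agent $i$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The Quartic Penalty}

The finite-dimensional experiments in \cite{GZZZ} use
$d(x,y)=\sum_i|y_i-x_i|^b$ with $b=3$ or $4$. These penalties satisfy
Assumption~\ref{A1}. For $n\ge2$ they violate \eqref{sc}, contrary to
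\cite[Remark 1]{GZZZ} in the case $b=4$, because their Hessians are singular
whenever $y_i=x_i$ for some $i$.

Convexification can then fail. Take $n=2$, $b=4$, $(\alpha,\beta)=(0,2)$ and
\[
V(z)=-\sqrt{1+z_1^2}+\frac{z_2^2\cos z_1}{2(1+z_2^2)} .
\]
This potential is smooth, with bounded gradient and Hessian. In
\[
-\partial_1V=\frac{z_1}{\sqrt{1+z_1^2}}+\frac{z_2^2\sin z_1}{2(1+z_2^2)},
\]
the two terms cannot have opposite signs for $|z_1|\le\pi$, and the first
dominates for $|z_1|>\pi$. So a critical point has $z_1=0$, and then $z_2=0$.
Since $H(0)=\operatorname{diag}(-1,1)$, Theorem~\ref{main} applies with
$\cS_1=\{0\}$. Yet $\partial_{y_2}^2\Wr(y;0,\bv_1(0))=-1$ at $y=(\pi,0)$ for
every $\rho$, so the cost of agent $-1$ is never convex.

For $b=4$, the Lipschitz condition in Theorem~\ref{main} can also be relaxed to
$|V(z)|\le C(1+\|z\|^4)$, which is the growth of the two-dimensional test
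potential in \cite{GZZZ}. Indeed, at a fixed $x$ we then have
$|w(h)|\le C_x(1+\|h\|^4)$ for some constant $C_x$, while
$d(x,x+h)\ge\|h\|^4/n$. Hence $w(h)\ge-nC_x(1+r^{-4})\,d(x,x+h)$ for
$\|h\|\ge r$, and this replaces \eqref{far}.

\subsection{Dependence of the Threshold on the Potential}\label{sec:thr}

The threshold $Lr/m$ involves the radius $r$, which depends on $V$. The main
theorem of \cite{GZZZ} allows this. Theorem 1(1) of that paper states in
addition that $\bar\rho$ depends only on $\alpha$, $\beta$ and the bounds on
$H$. That clause cannot hold, even for a fixed penalty. Let
\[
V(z)=-\sqrt{1+z_1^2}+\arctan(z_2^2-z_2^3),\qquad
V_\varepsilon(z)=\varepsilon^2V(z/\varepsilon),\quad 0<\varepsilon\le1 .
\]
These potentials are smooth, and their gradients and Hessians are bounded
uniformly in $\varepsilon$. Each has two critical points, both non-degenerate:
a local maximum at $(0,2\varepsilon/3)$, and an index-1 saddle point at the
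origin with $\bv_1=(1,0)$. At the origin, the deviation $h=(0,2\varepsilon)$
has $Ph=0$ and $w(h)=-\varepsilon^2\arctan4$. So $0\in\Phi_\rho(0)$ requires
\[
\rho\ge\frac{\varepsilon^2\arctan4}{d\bigl(0,(0,2\varepsilon)\bigr)},
\]
and by Assumption~\ref{A1} the right side tends to infinity as
$\varepsilon\to0$.

\section{Conclusion}\label{sec:con}

The correspondence between saddle points and Nash equilibria comes from two
properties of the penalty. It is $o(\|h\|^2)$ near the current point, so it
creates no spurious equilibria. It grows at least linearly farther out, so a
large multiple of it outweighs any Lipschitz gain. These properties prove the
main theorem of \cite{GZZZ} under weaker hypotheses, and they apply to every
index. Global convexity of the penalized cost may still be useful for analyzing
inner solvers, but the characterization of the equilibria does not depend on it.

\end{document}
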